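# A SHORT CONVERGENCE PROOF FOR THE AFFINE SCALING SUBGRADIENT METHOD WITH A LOGARITHMIC BARRIER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of convergence for the affine scaling subgradient method of Frenk, Sturm and Zhang. The method minimizes a Lipschitz convex function plus a fixed logarithmic barrier term over a bounded, strictly feasible polyhedron in standard form. Its stepsizes stay below one, tend to zero and have a divergent sum. We show that the Bregman distance of the barrier satisfies a scalar recursion which forces it to zero. Hence the whole sequence of iterates converges to the minimizer of the barrier function. The acute angle condition, which the original analysis assumes for this conclusion, is not needed.

**Key words:** Nondifferentiable convex programming, affine scaling, subgradient method, Bregman distance.

**AMS subject classification:** 90C25, 90C51.

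## 1 Introduction

This note concerns the convex program

$$\text{(P)} \quad \begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & Ax = b \\ & x \geq 0, \end{array}$$

in which $f$ is convex and Lipschitz continuous, possibly nondifferentiable, and $A\in\Re^{m\times n}$ has full row rank. The feasible set is taken to be bounded and to contain a positive vector.

Frenk, Sturm and Zhang [8], extending Sturm and Zhang [14], approach (P) by adding to $f$ a logarithmic barrier with a fixed weight $\mu>0$. To the resulting function $f_\mu$ they apply the affine scaling step of Dikin [6], with a subgradient in place of the gradient and with the divergent series stepsizes of the subgradient method (cf. Shor [13]). They prove that a subsequence of the iterates converges to the minimizer $x^*$ of $f_\mu$ [8, Theorem 3.1], and that the whole sequence does so under an additional *acute angle condition* [8, Theorem 4.1].

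Their proof has three stages. A uniform bound on weighted pseudoinverses and a continuity property of scaled projections keep the iterates away from the boundary. An argument by contradiction near the best cluster point then gives the subsequence. Finally, a local analysis at $x^*$ treats the whole sequence. We are not aware of another proof in the literature.

Related methods have since been analyzed by means of Bregman distances. These are the standard tool for mirror descent (see Beck and Teboulle [2], and De Marchi, Malitsky and Taylor [5] for logarithmic barriers). Bolte and Teboulle [3] and Alvarez, Bolte and Brahic [1] used such distances as Lyapunov functions for interior gradient flows. Discretizations of these flows were studied by Bomze et al. [4] for smooth objectives, and by Ding and Toh [7], through differential inclusions, for nonsmooth ones. Closest in technique to this note is the work of Hazan and Megiddo [9], who used the Bregman distance of a barrier to bound the regret of explicit steps scaled by the Hessian of that barrier. They take a constant stepsize and require bounded gradients, whereas the subgradients of $f_\mu$ are unbounded.

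We borrow the Bregman distance from these works, and we use the strong convexity of $f_\mu$ relative to the barrier, in the sense of Lu, Freund and Nesterov [11] and Lu [10]. The observation that shortens the proof is that both the gain and the error of one step can be bounded in terms of this same distance, however close the iterate is to the boundary. One recursion then replaces all three stages. For every $\mu>0$ and the stepsizes of [8], it yields $x^{(k)}\to x^*$ without the acute angle condition. This contains both theorems of [8]. No outside result is used, apart from the subgradient inequality and elementary calculus.

Section 2 describes the method, Section 3 contains the proof, and Section 4 closes with some comments.

## 2 The affine scaling subgradient method

Write $F:=\{x:\ Ax=b,\ x\ge 0\}$ and $F_+:=\{x\in F:\ x>0\}$. The standing assumptions are those of [8]:

- $F_+$ is nonempty, and $\|x\|\le R$ for all $x\in F$, where $\|\cdot\|$ is the Euclidean norm;
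- $f$ is convex and Lipschitz continuous with constant $L$, so that its subgradients at points of $F_+$ have norm at most $L$;
- the stepsizes satisfy $0<t_k\le\alpha<1$, $\ t_k\to0$ and $\sum_{k=0}^\infty t_k=+\infty$.

For a fixed $\mu>0$, let

$$f_\mu(x):=f(x)-\mu\sum_{i=1}^n\log x_i .$$

This function is continuous and strictly convex on $F_+$. Since $F$ is compact, it tends to $+\infty$ as any coordinate tends to zero. It therefore has a unique minimizer $x^*\in F_+$.

Let $e$ be the vector of ones and $X:=\operatorname{diag}(x)$, and let $P_{AX}$ be the orthogonal projection onto the null space of $AX$. At a point $x\in F_+$ the method takes an arbitrary $g\in\partial f(x)$, forms the subgradient $d=g-\mu X^{-1}e$ of $f_\mu$, and computes

$$q:=P_{AX}Xd=P_{AX}(Xg-\mu e),\qquad p:=q/\|q\|.$$

If $q=0$ we put $p:=0$; the proof of Lemma 3.1 shows that this can happen only at $x^*$. With a stepsize $0<t\le\alpha$, the next point is

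$$x':=X(e-tp). \tag{2.1}$$

Since $AXp=0$ and $|tp_i|\le\alpha<1$, we have $x'\in F_+$. The sequence $\{x^{(k)}\}$ is obtained from any $x^{(0)}\in F_+$ by applying (2.1) with $t=t_0,t_1,\ldots$

As in [8], we note that a projection does not increase the norm, so that

$$\|q\|\le\|Xg-\mu e\|\le M:=RL+\mu\sqrt n. \tag{2.2}$$

## 3 Global convergence

For $x\in F_+$ define

$$u_i:=\frac{x_i^*}{x_i},\qquad D(x):=\sum_{i=1}^n\varphi(u_i),\qquad\text{where }\ \varphi(s):=s-1-\log s .$$

Thus $D(x)$ is the Bregman distance between $x^*$ and $x$ generated by the logarithmic barrier. The function $\varphi$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, with $\varphi(1)=0$. In particular, $\varphi\ge0$. Since $\log s\le s/2$, we also have $u_i/2-1\le\varphi(u_i)\le D(x)$, that is,

$$u_i\le 2(1+D(x))\qquad\text{for all } i. \tag{3.1}$$

Put $c:=\mu/M$ and $C:=2/(1-\alpha)$, and note that $0<c\le1$. The first lemma bounds the gain of a step from below.

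**Lemma 3.1** *For every $x\in F_+$ we have $p^T(e-u)\ge c\,D(x)$.*

PROOF.

The subgradient inequality, followed by $f_\mu(x)\ge f_\mu(x^*)$, gives

$$g^T(x-x^*)\ \ge\ f(x)-f(x^*)\ \ge\ -\mu\sum_{i=1}^n\log u_i .$$

The vector $e-u=X^{-1}(x-x^*)$ lies in the null space of $AX$. Hence

$$q^T(e-u)=(Xg-\mu e)^T(e-u)=g^T(x-x^*)+\mu\sum_{i=1}^n(u_i-1)\ \ge\ \mu D(x).$$

If $q\ne0$, divide by $\|q\|$ and use (2.2). If $q=0$, then $D(x)=0$, so that $x=x^*$ and both sides of the claim vanish.

□

The second lemma bounds the error of a step from above.

**Lemma 3.2** *For every $x\in F_+$ and $0<t\le\alpha$ we have*

$$D(x')\le D(x)-t\,p^T(e-u)+Ct^2(1+D(x)).$$

PROOF.

Let $s_i:=tp_i$. By (2.1), the step replaces $u_i$ by $u_i/(1-s_i)$. Using $\log(1-s_i)\le-s_i$, we obtain

$$\varphi\Big(\frac{u_i}{1-s_i}\Big)-\varphi(u_i)=\frac{u_is_i}{1-s_i}+\log(1-s_i)\ \le\ -s_i(1-u_i)+\frac{u_is_i^2}{1-s_i}.$$

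By (3.1) and $s_i\le\alpha$, the last term is at most $C(1+D(x))s_i^2$. Sum over $i$ and use $\sum_i s_i^2\le t^2$.

□

With $D_k:=D(x^{(k)})$, the two lemmas combine into the recursion

$$D_{k+1}\le(1-ct_k)D_k+Ct_k^2(1+D_k). \tag{3.2}$$

We finish with a standard argument for such recursions (cf. Polyak [12]), given here in full.

Fix $\epsilon\in(0,1)$, and choose $k_0$ such that $Ct_k\le c\epsilon/2$ for all $k\ge k_0$. For these $k$ the last term of (3.2) is at most $\tfrac12ct_k(\epsilon+D_k)$, and so

$$D_{k+1}-\epsilon\le\big(1-\tfrac12ct_k\big)(D_k-\epsilon).$$

The factors $1-\tfrac12ct_k$ are positive, so for $k>k_0$ we get

$$D_k-\epsilon\le(D_{k_0}-\epsilon)\prod_{j=k_0}^{k-1}\big(1-\tfrac12ct_j\big).$$

The product tends to zero because $\sum_j t_j=+\infty$. Hence $\limsup_k D_k\le\epsilon$, and since $\epsilon$ was arbitrary, $D_k\to0$.

Consequently $\varphi(x_i^*/x_i^{(k)})\to0$ for each $i$. By the monotonicity of $\varphi$ on either side of $1$, this forces $x_i^*/x_i^{(k)}\to1$. As $f_\mu$ is continuous at $x^*$, we arrive at the main result.

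**Theorem 3.1** *Let the assumptions of Section 2 hold and let $\mu>0$ be fixed. Then, for every starting point $x^{(0)}\in F_+$ and every choice of subgradients,*

$$\lim_{k\to\infty}x^{(k)}=x^*\qquad\text{and}\qquad\lim_{k\to\infty}f_\mu(x^{(k)})=f_\mu(x^*).$$

## 4 Concluding remarks

The second limit in Theorem 3.1 implies Theorem 3.1 of [8]. The first limit is Theorem 4.1 of [8] with its extra hypothesis removed. That hypothesis reads

$$\liminf_{k\to\infty}\frac{(x^{(k)}-x^*)^Td^{(k)}}{\|x^{(k)}-x^*\|\,\|d^{(k)}\|}>0,$$

and it can fail in very simple cases. Take $f=0$ and $F=\{x\in\Re^2_+:\ x_1+x_2=1\}$, so that $x^*=(\frac12,\frac12)$. At $x=(\frac12+s,\frac12-s)$ with $0<|s|<\frac12$, the quotient equals $\sqrt2\,|s|/\|x\|$, which tends to zero as $x\to x^*$.

No separate argument was needed to keep the iterates away from the boundary, because (3.1) lets the distance $D$ control the error term itself. Lemmas 3.1 and 3.2 hold on all of $F_+$, with explicit constants that involve no condition number of $A$. The proof does use $\mu>0$, and we make no claim about the method without the barrier term.
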